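# UNIVERSALITY OF SPARSE SDP RELAXATIONS OF POLYNOMIAL CHAINS WITH CLIQUES OF SIZE FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid methods for sparse semidefinite programming (SDP) relaxations of unconstrained, translation-invariant polynomial chains rely on a simple relation between the relaxations with different numbers $n$ of variables. We ask whether such a relation must exist when the origin is the unique minimizer for every $n$. For cliques of size four, the answer is no. Let $\phi_n$ be the optimal cost of $n$ steps of any stationary program with a polytope of states and finite, convex, piecewise linear costs, all with rational data. We construct a chain, of degree depending on the program, whose only minimizer is the origin and whose sparse relaxation has value exactly $\phi_n$ for all $n\ge15$. With cliques of size five, the relaxation of the same chain is exact. For cliques of size four we draw two further conclusions. The relaxation can be exact for all $n\geq 15$, with a unique and constant primal solution, while no optimal dual solution repeats itself at any position with any period. It is also undecidable whether the relaxation of a given chain is exact for all $n\geq15$.

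**Key words.** multigrid, semidefinite programming, sparse polynomial optimization, sums of squares, undecidability

**AMS subject classifications.** 03D35, 65N55, 90C05, 90C22, 90C23

## 1. Introduction.

Sparse semidefinite programming (SDP) relaxations replace one large moment matrix by a small matrix for each group of interacting variables [10, 17]. When the same interaction is repeated along a line, the relaxations form a family indexed by the number of variables, called the level. Campos and Parpas [3] proposed to solve a coarse level and to prolongate the solution by inserting averaged copies of its blocks. Their error bounds depend on two numbers, $\epsilon_1$ and $\epsilon_2$, which measure how much neighboring primal and dual blocks differ. They expect linear operators of this kind to perform well when the minimizer is nearly constant, and their experiments agree.

This suggests a question. *If the origin is the unique minimizer at every level, how complicated can the dependence of the relaxation on the level be?* One might expect periodicity at worst. For chains over a finite alphabet with finite costs, the relaxation that matches marginals is exact, and its value is a linear term plus an eventually periodic one [1].

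We answer the question for the polynomial optimization problem (POP)

$$
\min_{\mathbf x\in\mathbb R^n}F_n(\mathbf x)\triangleq g_-(x_1,x_2,x_3)+\sum_{k=1}^{n-3}f_0(\mathbf x_k)+g_+(x_{n-2},x_{n-1},x_n),
\tag{1}
$$

where $\mathbf x_k=(x_k,\dots,x_{k+3})$ and the polynomials $f_0,g_\pm$ do not depend on $n$. This is the model of [3] with cliques of size $p=4$. We call it a *chain* and write $\rho_n$ for the value of its sparse relaxation. Our contributions, all for $n\ge15$ and for chains with rational coefficients, are the following.

1. We realize as $\rho_n$ the value sequence of any stationary program with a rational polytope of states and finite, convex, rational, piecewise linear costs. The origin is the unique minimizer of the chain, and cliques of size five give an exact relaxation (Theorem 11 and Corollary 12).

2. We obtain a chain with $\min F_n=0$ and $\rho_n=\min\{0,\cos n\theta\}$, where $\theta/\pi$ is irrational (Corollary 13).

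3. We obtain a chain whose relaxation is exact at all these levels, with $\epsilon_1=0$, but for which $\epsilon_2$ is bounded away from zero over all levels, insertion points, and optimal dual solutions. The same holds for repetitions of any fixed period (Theorem 14).

4. We show that exactness at all these levels is undecidable, even for chains known to satisfy $F_n(0)=0$ and $F_n(\mathbf x)\ge\|\mathbf x\|^2$ (Theorem 16).

The chains are specially constructed, and their degrees are large but independent of $n$. The theorems of [3] are conditional, so our results do not contradict them.

A sparse relaxation can be weaker than the dense one even for chain-like cliques [13]. Its tightness for a single problem is characterized in [14], and the extension of local atoms to global points is studied in [16]. Our results concern the entire sequence of levels. Průša and Werner [15] proved that relaxations matching full marginals can encode any linear program. That requires graphs with cycles, whereas here the graph is a chain and the expressive power comes from truncating moments. De las Cuevas, Klingler, and Netzer [5] proved that nonnegativity, and being a sum of squares, are undecidable over all sizes for polynomials generated by matrix products. In their setting the degree grows with the size, while in ours it does not, and positivity is known in advance. We borrow the encoding of linear constraints by pairs of equal flows from Itai [8]. Other borrowed ideas are credited where they are used.

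Section 2 introduces stationary programs, and section 3 recalls the relaxation and proves a lemma on sums of squares. Section 4 constructs the chain, and section 5 computes its relaxation. Section 6 gives the consequences for multigrid methods.

## 2. Notation and preliminaries.

We write $\mathbb R[\mathbf x]_D$ for the polynomials of degree at most $D$, with the number of variables given by the context. Unmarked norms of vectors, matrices, and polynomials are Euclidean norms of their coefficients. A polynomial is *flat* on a set if its gradient vanishes there. A finite set $V$ has *interpolation degree at most $D$* if for each $v\in V$ some $\ell_v\in\mathbb R[\mathbf x]_D$ equals $1$ at $v$ and $0$ on the rest of $V$. A *polyhedral function* is a maximum of finitely many affine functions with rational coefficients. The Chebyshev polynomial of degree $D$ is $T_D$.

**DEFINITION 1.** *A stationary program consists of a rational polytope $P$, a polyhedral function $c$ on $P\times P$, and polyhedral functions $c_\pm$ on $P$. Its value sequence is*

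$$
\phi_n\triangleq\min_{z_0,\dots,z_n\in P}\ c_-(z_0)+\sum_{j=1}^n c(z_{j-1},z_j)+c_+(z_n).
\tag{2}
$$

*It is normalized if $c\ge0$ and $c(\bar z,\bar z)=0$ for some $\bar z\in P$.*

The value sequence of a normalized program is bounded. Normalization only removes a linear term. Indeed, let $\lambda=\min_z c(z,z)$. By linear programming duality there is a rational $\pi$ such that $c(z,z')-\lambda+\langle\pi,z-z'\rangle\ge0$ on $P\times P$. This stage cost, with boundary costs $c_\pm\pm\langle\pi,\cdot\rangle$, defines a normalized program with values $\phi_n-\lambda n$.

*Example* 2. Let $R$ be the plane rotation by $\theta=\arccos(3/5)$. The ratio $\theta/\pi$ is irrational because $2\cos\theta$ is not an algebraic integer. Let $P$ be a rational triangle containing the disc $\|z\|\le3$, let $\mathbf e=(1,0)$, and for $\kappa\in\mathbb Q$ put

$$
c(z,z')=\|z'-Rz\|_1,\qquad c_-(z)=\|z-\mathbf e\|_1,\qquad c_+(z)=\kappa+\langle\mathbf e,z\rangle .
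$$

This program is normalized. The terms of (2) preceding $c_+$ sum to at least $\|z_n-R^n\mathbf e\|$, and they vanish for $z_j=R^j\mathbf e$. Hence $\phi_n=\kappa+\cos n\theta$. Such undamped oscillations are familiar in turnpike theory [11].

## 3. Sparse POP relaxations.

Suppose that $f_0$ and $g_\pm$ have degree at most $2w$. A feasible point of the primal relaxation of order $w$ is a list of linear functionals $L_1,\dots,L_{n-3}$ on the four-variable space $\mathbb R[\mathbf x]_{2w}$. They are nonnegative on squares and satisfy $L_k(1)=1$ and

$$
L_k\big(Q(x_2,x_3,x_4)\big)=L_{k+1}\big(Q(x_1,x_2,x_3)\big)\qquad(\deg Q\le2w).
\tag{3}
$$

For $0\le k\le n-3$, let $\Lambda_k(Q)$ denote whichever side of (3) is defined. The primal problem minimizes $\Lambda_0(g_-)+\sum_kL_k(f_0)+\Lambda_{n-3}(g_+)$. The dual problem maximizes $\gamma$ subject to

$$
F_n-\gamma=\sum_{k=1}^{n-3}\sigma_k(\mathbf x_k),
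\tag{4}
$$

where $\sigma_k$ is a sum of squares with Gram matrix $X_k\succeq0$ in the monomials of degree at most $w$.

Gaussian moments are strictly primal feasible, so both problems have the same value $\rho_n$. The relaxation is *exact* if $\rho_n=\min F_n$. Raising $w$ does not change $\rho_n$, because the leading forms of squares cannot cancel in (4).

We use the standard telescoping form of (4); compare [7, 14]. Put $Q_k=g_-+\sum_{l\le k}(f_0-\sigma_l)(\mathbf x_l)$. By (4), this also equals $\gamma-g_+-\sum_{l>k}(f_0-\sigma_l)(\mathbf x_l)$, so it depends only on $x_{k+1},x_{k+2},x_{k+3}$. Thus (4) is equivalent to the existence of three-variable polynomials $Q_k$ with

$$
Q_0=g_-,\qquad Q_{n-3}=\gamma-g_+,\qquad
\sigma_k=f_0+Q_{k-1}(x_1,x_2,x_3)-Q_k(x_2,x_3,x_4).
\tag{5}
$$

The next lemma turns inequalities at finitely many points into sums of squares. Its algebraic content also follows from regularity bounds for powers of ideals of points [4, 6]. We give a direct proof.

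**LEMMA 3.** *Let $V\subset\mathbb R^4$ be finite, with interpolation degree at most $w-1$. Let $K\subset\mathbb R[\mathbf x]_w$ be the space of polynomials vanishing on $V$, and let the entries of the vector $\mathbf h$ form a basis of $K$.*

(a) *There are $\hat\ell_v\in\mathbb R[\mathbf x]_w$ that agree with $\ell_v$ on $V$ and whose squares are flat on $V$.*

(b) *There is a constant $C_V$ such that every $\sigma\in\mathbb R[\mathbf x]_{2w}$ that is flat on $V$ has a representation*

$$
\sigma=\sum_{v\in V}\sigma(v)\hat\ell_v^2+\mathbf h^\top A\mathbf h,\qquad A=A^\top,\quad\|A\|\le C_V\|\sigma\|.
$$

*Proof.* (a) Take $\hat\ell_v=\ell_v\cdot(1-\langle\nabla\ell_v(v),\mathbf x-v\rangle)$.

(b) Let $K^2$ be the span of the products of two elements of $K$. The space $\mathbb R[\mathbf x]_{2w}$ is spanned by $K^2$, the products $\ell_vh$ with $h\in K$, and the products $\ell_v\ell_{v'}$. For $v\ne v'$, choose an affine $a$ with $a(v)=1$ and $a(v')=0$. Then

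$$
\ell_v\ell_{v'}=\ell_v\cdot(a\ell_{v'})+\ell_{v'}\cdot\big((1-a)\ell_v\big),
\tag{6}
$$

and the two bracketed factors lie in $K$. Multiplying (6) by an affine $b$ that vanishes at $v$ and $v'$ shows that $\ell_v\ell_{v'}b\in K^2$.

Given $h\in K$ and $v\in V$, write $h=\sum_i(x_i-v_i)h_i$ with $\deg h_i\le w-1$. Both $(x_i-v_i)\ell_v$ and $h_i-\sum_{v'}h_i(v')\ell_{v'}$ lie in $K$. Therefore

$$
\ell_vh\equiv\sum_{v'\in V}\ell_v\ell_{v'}b_{v'}\pmod{K^2},\qquad b_{v'}=\sum_ih_i(v')(x_i-v_i).
$$

Each $b_{v'}$ vanishes at $v$ and $v'$, so only the term $v'=v$ remains.

It follows that every element of $\mathbb R[\mathbf x]_{2w}$ is congruent modulo $K^2$ to some $\sum_v\ell_v^2a_v$ with affine $a_v$. If the element and its gradient vanish on $V$, then all $a_v$ are zero. Hence $\sigma-\sum_v\sigma(v)\hat\ell_v^2\in K^2$. The matrix $A$ can be chosen to depend linearly on $\sigma$, which gives the bound. ∎

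## 4. The chain associated with a stationary program.

We fix a normalized stationary program. We first write it as a flow problem, and then represent the arcs by points of $\mathbb R^4$.

### 4.1. A flow problem.

For $n\ge15$ write

$$
n-3=12m+\tau,\qquad m\ge1,\quad0\le\tau\le11 .
$$

Let $c_+^\tau(z)$ be the least cost of $\tau+3$ steps starting at $z$, including the terminal cost $c_+$. This function is polyhedral. Choose a finite rational set $Z\subset P$ containing the projections of all vertices of the epigraphs of $c_-,c_+^0,\dots,c_+^{11}$ over $P$. In particular, $Z$ contains the vertices of $P$.

Let $\Delta$ be the simplex of probability vectors on $Z$, and regard functions on $Z$ as vectors. For $\alpha,\alpha'\in\Delta$, let $\bar c(\alpha,\alpha')\ge0$ be the least cost of twelve steps from the barycenter of $\alpha$ to that of $\alpha'$. This function is also polyhedral.

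**LEMMA 4.** *Let $n\ge15$.*

(a) *The minimum of $\langle c_-,\alpha_0\rangle+\sum_{j=1}^m\bar c(\alpha_{j-1},\alpha_j)+\langle c_+^\tau,\alpha_m\rangle$ over $\alpha_0,\dots,\alpha_m\in\Delta$ is $\phi_n$.*

(b) *There are $\pi_0,\dots,\pi_m\in\mathbb R^Z$, bounded by a computable constant independent of $n$, such that $\pi_0=c_-$, $\pi_m=\phi_n-c_+^\tau$, and*

$$
\langle\pi_j,\alpha'\rangle\le\langle\pi_{j-1},\alpha\rangle+\bar c(\alpha,\alpha')\qquad(\alpha,\alpha'\in\Delta,\ 1\le j\le m).
\tag{7}
$$

*Proof.* (a) By the choice of $Z$, the minimum of $\langle c_-,\alpha\rangle$ over the $\alpha$ with barycenter $z$ is $c_-(z)$. The same holds for $c_+^\tau$. The total number of steps is $12m+\tau+3=n$.

(b) Give each term in (a) its own copy of its arguments, and dualize the equations between copies. Linear programming duality yields vectors $\pi_j$ with

$$
\phi_n=\min_Z(c_--\pi_0)+\sum_{j=1}^m\min_{\alpha,\alpha'}\big(\bar c(\alpha,\alpha')+\langle\pi_{j-1},\alpha\rangle-\langle\pi_j,\alpha'\rangle\big)+\min_Z(\pi_m+c_+^\tau).
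$$

Add constants to $\pi_0,\dots,\pi_m$ in turn, so that every minimum except the last is zero. Raising $\pi_0$ to $c_-$ and lowering $\pi_m$ to $\phi_n-c_+^\tau$ preserves (7).

Let $\alpha^*\in\Delta$ have barycenter $\bar z$. By (7), the sequence $\langle\pi_j,\alpha^*\rangle$ is nonincreasing, and its first and last terms are bounded. For $0<j<m$, inequality (7) also gives

$$
\langle\pi_{j+1},\alpha^*\rangle-\max\bar c\le\pi_j(z)\le\langle\pi_{j-1},\alpha^*\rangle+\max\bar c .\qquad∎
$$

Let $(\alpha_a^-,\alpha_a^+,c_a)$, $a\in\mathcal A$, be the vertices of the epigraph of $\bar c$ over $\Delta\times\Delta$. Let $N$ be an even common denominator of the entries of all $\alpha_a^\pm$. A *lane* is a pair $e=(a,i)\in\mathcal A\times\mathbb Z_N$, and its *sign* is $\varepsilon=(-1)^i$. Choose points $z^\pm(e)\in Z$ so that, as $i$ ranges over $\mathbb Z_N$, the point $z^\pm(a,i)$ equals $z$ exactly $N\alpha_a^\pm(z)$ times.

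We introduce a set $\mathcal R$ of distinct *sites*:

- a site $r(z)$ for each $z\in Z$;
- a site $r_1(a,2i)=r_1(a,2i+1)$ for each such pair of lanes;
- a site $r_2(a,2i+1)=r_2(a,2i+2)$ for each such pair of lanes.

A *node* is a site together with two signs. A lane $e$ of sign $\varepsilon$ has a first, a second, and a third *arc*:

$$
\begin{aligned}
(r(z^-(e)),+,+)&\longrightarrow(r_1(e),\varepsilon,\varepsilon),\\
(r_1(e),\varepsilon,-\varepsilon)&\longrightarrow(r_2(e),\varepsilon,\varepsilon),\\
(r_2(e),\varepsilon,-\varepsilon)&\longrightarrow(r(z^+(e)),+,+).
\end{aligned}
\tag{8}
$$

No path crosses a site $r_1(e)$ or $r_2(e)$, because arcs arrive with equal signs and leave with opposite signs. The relaxation will see the distribution of each sign, but not their correlation. It can therefore cross such a site when the two lanes meeting there carry equal mass.

### 4.2. Hiding a correlation from the moments.

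The following example shows the mechanism.

*Example* 5. The polynomial $T_4$ has a local maximum at $0$ and local minima at $\pm1/\sqrt2$. Let $\mu_+$ be the point mass at $0$, and let $\mu_-$ be uniform on the minima. These measures have the same mean. Hence $\mu_+\otimes\mu_++\mu_-\otimes\mu_-$ and $\mu_+\otimes\mu_-+\mu_-\otimes\mu_+$ have the same moments through degree three, although their supports are disjoint.

Give every arc sixteen *labels*, and let $\mathcal T$ be the set of all labels. Identify all sites and labels with distinct integers greater than $1$. Set

$$
d=4|\mathcal T|+|\mathcal R|,\qquad w=5d,\qquad T=T_{6d}.
$$

The $6d-1$ critical points of $T$ lie in $(-1,1)$. Let $Y_\pm$ be the set of those at which $T=\pm1$.

**LEMMA 6.**

(a) *There are probability measures $\mu_\pm$ on $Y_\pm$ such that $(\mu_+-\mu_-)\otimes(\mu_+-\mu_-)$ annihilates every polynomial of degree at most $2w$.*

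(b) *Each of $Y_+$ and $Y_-$ is the disjoint union of two pieces. Each piece is the full zero set of a rational polynomial of degree at most $2d$.*

*Proof.* (a) By Lagrange interpolation at the zeros of $T'$, the weights $1/T''(y)$ annihilate all polynomials of degree at most $6d-3$. The weights are negative on $Y_+$ and positive on $Y_-$. Normalizing their absolute values gives measures $\mu_\pm$ whose moments agree through degree $6d-3$. In a monomial $x^iy^j$ with $i+j\le10d\le12d-5$, one exponent is at most $6d-3$.

(b) Since $T=2T_{3d}^2-1$, the set $Y_-$ is the zero set of $T_{3d}=T_d\,(4T_d^2-3)$. The set $Y_+$ is the zero set of $T_{3d}'=3T_d'\,(4T_d^2-1)$. All these zeros are real and simple. ∎

A *word* of the arc $(r,b_1,b_2)\to(r',b_1',b_2')$ is a vector

$$
(r,y_1,y_2,t,r',y_1',y_2'),\qquad y_i\in Y_{b_i},\quad y_i'\in Y_{b_i'}.
\tag{9}
$$

Here $t$ is the label of the arc that records the pieces containing the four $y$-coordinates.

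Let $V\subset\mathbb R^4$ consist of the origin and all groups of four consecutive entries of words. Let $U\subset\mathbb R^3$ consist of the origin and all groups of three consecutive entries. For $v\in V$, put $v^-=(v_1,v_2,v_3)$ and $v^+=(v_2,v_3,v_4)$, both of which lie in $U$.

Call $\psi:U\to\mathbb R$ *admissible* if, on the triples beginning with any given site $r$, it has the form

$$
\psi(r,y_1,y_2)=a_r+a_r'T(y_1)+a_r''T(y_2).
\tag{10}
$$

Values assigned to the four nodes of a site have this form exactly when their sum over $(+,+),(-,-)$ equals their sum over $(+,-),(-,+)$.

**LEMMA 7.**

(a) *The set $V$ has interpolation degree at most $w-1$.*

(b) *Every admissible $\psi$ is the restriction of a polynomial $Q_\psi\in\mathbb R[\mathbf x]_{2w}$ that is flat on $U$. The map $\psi\mapsto Q_\psi$ can be chosen linear.*

(c) *There are no nonzero $v^1,\dots,v^9\in V$ with $(v^k)^+=(v^{k+1})^-$ for $1\le k\le8$.*

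*Proof.* (a) A nonzero $v\in V$ has exactly one coordinate that is a label, say $v_i=t$. The polynomial

$$
x_i\prod_{(i',t')\ne(i,t)}(x_{i'}-t'),\qquad 1\le i'\le4,\quad t'\in\mathcal T,
$$

is nonzero at $v$ and vanishes at all points of $V$ outside the hyperplane $x_i=t$. The points of $V$ in this hyperplane form a product of two pieces. At most $4d-2$ further linear factors therefore isolate $v$. The total degree is at most $4|\mathcal T|+4d-2\le w-1$. The product of all the factors $x_{i'}-t'$ isolates the origin.

(b) By Hermite interpolation, there are univariate $a,a',a''$ of degree less than $2|\mathcal R|$ that are flat on $\mathcal R$ and take the values in (10). The polynomial $a(x_1)+a'(x_1)T(x_2)+a''(x_1)T(x_3)$ has degree at most $2w$. It has the required value and gradient at every triple beginning with a site.

Let $U'$ be the rest of $U$, consisting of the origin and the triples containing a label. The argument for (a) gives interpolation polynomials $\ell_u$ for $U'$ of degree at most $3|\mathcal T|+4d$. We can correct the values and gradients on $U'$ by adding

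$$
\prod_{r\in\mathcal R}(x_1-r)^2\sum_{u\in U'}\ell_u^2\,b_u
$$

with suitable affine $b_u$. This does not affect the other triples, and its degree is at most $2|\mathcal R|+6|\mathcal T|+8d+1\le2w$.

(c) If the common triple of two successive points contains a label, the points occupy successive positions in words of the same arc. Otherwise, the first point ends an arc whose head is the tail of the next arc. By (8), this happens only when a third arc is followed by a first arc. Each arc contributes at most four points, so the sequence has at most eight. ∎

### 4.3. The polynomials.

Each nonzero $u\in U$ has a *phase* in $\{0,\dots,11\}$ and a *state* $z(u)\in Z$. The five successive triples in a word of the $i$th arc of a lane have phases $4i-4,\dots,4i$ modulo $12$. A triple of phase $0$ begins with some $r(z)$, and its state is $z$. Any other nonzero triple determines its lane $e$, either by its label or by its site and first sign. Its state is $z^-(e)$. Any function of phase and state, with any value at the origin, is admissible.

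For $v\in V$, set $\omega(v)=c_a$ if $v$ ends a word of the third arc of a lane $(a,i)$. Set $\omega(v)=0$ otherwise. Let $B=1+\max_{\tau,\,z\in Z}|c_+^\tau(z)|$. By Lemmas 3 and 7, we can choose the following polynomials of degree at most $2w$.

- The polynomial $\hat\omega$ is flat on $V$ and equals $\omega$ there.
- The polynomial $g_-$ is flat on $U$. It equals $c_-(z(u))$ in phase $0$, equals $B$ in all other phases, and vanishes at the origin.
- The polynomial $g_+$ is flat on $U$. It equals $c_+^\tau(z(u))$ in phase $\tau$, for each $\tau$, and vanishes at the origin.

With $\mathbf h$ as in Lemma 3 and a large integer $M$, we put

$$
f_0=\hat\omega+M\,\mathbf h^\top\mathbf h .
\tag{11}
$$

By Lemma 6(b), the sets $U,V$ and the prescribed rational values are invariant under Galois conjugation. The linear conditions on $\mathbf h$, $\hat\omega$, and $g_\pm$ are thus defined over $\mathbb Q$, and we choose all these polynomials rational.

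## 5. The relaxations at all levels.

We construct primal points, then dual points, and then certificates with larger cliques.

**LEMMA 8.** *For every sequence $\alpha_0,\alpha_1,\ldots\in\Delta$, there are probability measures $L_1,L_2,\dots$ on $V$ that satisfy* (3) *and the following.*

(a) *$L_{12j}(f_0)=\bar c(\alpha_{j-1},\alpha_j)$, and $L_k(f_0)=0$ if $12\nmid k$.*

(b) *$\Lambda_{12j}$ is integration against $\sum_z\alpha_j(z)\,\delta_{r(z)}\otimes\mu_+\otimes\mu_+$.*

(c) *$\Lambda_0(g_-)=\langle c_-,\alpha_0\rangle$, and $\Lambda_{12j+\tau}(g_+)=\langle c_+^\tau,\alpha_j\rangle$ for $0\le\tau\le11$.*

*Proof.* Write $(\alpha_{j-1},\alpha_j,\bar c(\alpha_{j-1},\alpha_j))$ as a convex combination of the vertices $(\alpha_a^-,\alpha_a^+,c_a)$, with weights $\lambda_a$. Choose the lane $(a,i)$ with probability $\lambda_a/N$. Its endpoints $z^-$ and $z^+$ then have distributions $\alpha_{j-1}$ and $\alpha_j$.

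For each of its three arcs, draw a word (9) by sampling the four $y$-coordinates independently from the appropriate measures $\mu_\pm$. Each word contains four successive points of $V$. Let $L_{12j-11},\dots,L_{12j}$ be the distributions of these twelve points, in order.

Within a word, and at the sites $r(z)$, the marginals in (3) agree as measures. At a site $r=r_1(e)$ or $r=r_2(e)$, two lanes of opposite signs and equal probability $\lambda_a/N$ meet. By (8), the arriving measure minus the departing measure is

$$
\frac{\lambda_a}{N}\,\delta_r\otimes(\mu_+-\mu_-)\otimes(\mu_+-\mu_-).
$$

Lemma 6(a) now gives (3). Statements (a)–(c) follow from the construction, since $f_0=\omega$ on $V$. ∎

**LEMMA 9.** *For $n\ge15$, there are admissible functions $\psi_0,\dots,\psi_{n-3}$, vanishing at the origin and bounded by a computable constant independent of $n$, with the following properties.*

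(a) *$\psi_0=g_-$ on $U$.*

(b) *$\omega(v)+\psi_{k-1}(v^-)-\psi_k(v^+)\ge0$ for $v\in V$ and $1\le k\le n-3$.*

(c) *$\psi_{n-3}+g_+\ge\min\{1,\phi_n\}$ on $U\setminus\{0\}$.*

*Proof.* Set $\psi_k(0)=0$, and set $\psi_k=B$ on the nonzero triples whose phase is not congruent to $k$ modulo $12$. Passing from $v^-$ to $v^+$ advances the phase by one, and $\omega\ge0$. Thus (a)–(c) hold wherever they involve these triples.

It remains to define $\psi_k$ on the triples of phase $k$ modulo $12$. Take the vectors $\pi_j$ from Lemma 4. For $k=12j$, use $\pi_j(z(u))$. For $12m<k\le n-3$, use $\pi_m(z(u))$. This gives (a) and (c). It also gives (b) for $k>12m$, since the state does not change there.

Now fix $1\le j\le m$ and $a\in\mathcal A$. For the lanes $(a,i)$ put

$$
\beta_i^1=\pi_{j-1}(z^-(a,i)),\qquad\beta_i^3=\pi_j(z^+(a,i))-c_a+\zeta,
$$

where $\zeta=c_a+\langle\pi_{j-1},\alpha_a^-\rangle-\langle\pi_j,\alpha_a^+\rangle$. Then $\zeta\ge0$ by (7), and $\sum_i\beta_i^1=\sum_i\beta_i^3$. Consequently the cyclic system

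$$
\beta^2_{2i}+\beta^2_{2i+1}=\beta^1_{2i}+\beta^1_{2i+1},\qquad
\beta^2_{2i+1}+\beta^2_{2i+2}=\beta^3_{2i+1}+\beta^3_{2i+2}
\tag{12}
$$

has a bounded solution. To find it, start from $\beta_0^2=0$ and solve successively. The last equation follows from the equality of the two sums.

For $12(j-1)<k<12j$, a triple of phase $k$ modulo $12$ belongs to exactly one arc. If this is the $l$th arc of the lane $(a,i)$, give the triple the value $\beta_i^l$. Equations (12) say that these functions are admissible at the sites $r_1(e)$ and $r_2(e)$. Along each lane, the expression in (b) is zero at the first eleven points and equals $\zeta$ at the twelfth. ∎

Let $\mathcal P$ be the span of the monomials in $x_1,\dots,x_{12}$ that have degree between $2$ and $2w$ and involve only five consecutive variables. Let $\mathcal S\subset\mathcal P$ be the convex cone generated by the squares of polynomials in five consecutive variables, of degree at most $w$ and without constant term.

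**LEMMA 10.** *The polynomial $G=\sum_{k=1}^9(\mathbf h^\top\mathbf h)(\mathbf x_k)$ lies in the interior of $\mathcal S$ in $\mathcal P$.*

*Proof.* By separation, it suffices to show that a linear functional $L$ on $\mathcal P$ that is nonnegative on $\mathcal S$ and has $L(G)\le0$ is zero. On each group of five consecutive variables, $\langle f,g\rangle=L(fg)$ is a positive semidefinite form. Write $f\equiv g$ if $f-g$ is a null vector.

Since $L(G)\le0$, every element of $K$, evaluated at any $\mathbf x_k$, is null. For $v\ne0$ put $\ell_{k,v}=\ell_v(\mathbf x_k)$. If $\deg f\le w$ and $f(0)=0$, then

$$
f(\mathbf x_k)\equiv\sum_{v\ne0}f(v)\,\ell_{k,v}.
\tag{13}
$$

In particular, $x_{k+i-1}\ell_{k,v}\equiv v_i\ell_{k,v}$ for $1\le i\le4$. Multiplication by a variable is symmetric for the form. Hence, for fixed $k$, the vectors $\ell_{k,v}$ are mutually orthogonal. For the same reason, $\ell_{k,v}$ and $\ell_{k+1,v'}$ are orthogonal unless $v^+=v'^-$.

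It follows that the vectors

$$
D_u=\sum_{v^+=u}\ell_{k,v}-\sum_{v^-=u}\ell_{k+1,v},\qquad u\in U\setminus\{0\},
$$

are mutually orthogonal. Expanding the three variables common to $\mathbf x_k$ and $\mathbf x_{k+1}$ by (13) gives $\sum_uu_iD_u\equiv0$ for $i=1,2,3$. Therefore every $D_u$ is null, and

$$
\sum_{v^+=u}L(\ell_{k,v}^2)=\sum_{v^-=u}L(\ell_{k+1,v}^2).
$$

If some $L(\ell_{k,v}^2)$ were positive, these equations would extend $v$ in both directions to a sequence excluded by Lemma 7(c). So all $\ell_{k,v}$ are null, and by (13) so are all powers $x_i^j$ with $1\le j\le w$.

Suppose that some monomial of degree $j\le w$ in a group of five variables is not null. Take the lexicographically largest one, $\mathbf x^{\boldsymbol\nu}$. It contains two variables $x_a,x_b$ with $a<b$. Its square is the product of $\mathbf x^{\boldsymbol\nu}x_a/x_b$, which is null, and $\mathbf x^{\boldsymbol\nu}x_b/x_a$. This contradicts the Cauchy–Schwarz inequality. All these monomials are therefore null, and $L=0$. ∎

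**THEOREM 11.** *From a normalized stationary program with values $\phi_n$, one can compute an integer $w$ and a chain* (1) *with rational coefficients and degree at most $2w$ such that the following hold for every $n\ge15$.*

(a) *$F_n(0)=0$, and $F_n-\|\mathbf x\|^2$ is a sum of squares of polynomials that each involve only five consecutive variables.*

(b) *The relaxation with cliques of size four, at every order at least $w$, has value*

$$
\rho_n=\min\{0,\phi_n\}.
$$

(c) *If $\phi_n>0$, then evaluation at the origin is the only primal optimal solution of order $w$, and there is a strictly complementary dual solution.*

*Proof.* We use the chain of section 4.3, with $M$ large and independent of $n$.

(a) The polynomials $\hat\omega$ and $g_\pm$ have no constant or linear terms. Let $G_1,\dots,G_{n-11}$ be the translates of $G$. Each $\mathbf x_k$ occurs in at most nine of them, so

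$$
M\sum_k(\mathbf h^\top\mathbf h)(\mathbf x_k)-\frac M9\sum_jG_j
$$

is a sum of squares of the required kind. Assign each of the terms $g_\pm$, $\hat\omega(\mathbf x_k)$, and $-x_i^2$ to one translate containing its variables. Up to translation, the sum assigned to $G_j$ belongs to a finite subset of $\mathcal P$ that does not depend on $n$. By Lemma 10, adding $(M/9)G_j$ puts this sum in $\mathcal S$ when $M$ is large.

(b) By section 3, it suffices to consider order $w$. The origin gives $\rho_n\le0$. Extend a minimizing sequence from Lemma 4(a) arbitrarily and apply Lemma 8. This gives $\rho_n\le\phi_n$.

For the converse, let $\gamma=\min\{0,\phi_n\}$. Put $Q_0=g_-$, $Q_{n-3}=\gamma-g_+$, and $Q_k=Q_{\psi_k}$ for $0<k<n-3$. By Lemma 9(c), $Q_{n-3}\le\psi_{n-3}$ on $U$. The polynomials

$$
\hat\omega+Q_{k-1}(x_1,x_2,x_3)-Q_k(x_2,x_3,x_4)
$$

are therefore nonnegative on $V$. They are also flat on $V$ and bounded independently of $k$, $n$, and $M$. By Lemma 3, the polynomials in (5) satisfy

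$$
\sigma_k=\sum_{v\in V}\sigma_k(v)\hat\ell_v^2+\mathbf h^\top(MI+A_k)\mathbf h,
\tag{14}
$$

with $\sigma_k(v)\ge0$ and uniformly bounded $A_k$. For large $M$, we have $MI+A_k\succ0$, and hence $\rho_n\ge\gamma$.

(c) Let $\xi=\min\{1,\phi_n\}/n$. Before defining $Q_k$, subtract $k\xi$ from $\psi_k$ on $U\setminus\{0\}$ for $0<k<n-3$. This preserves admissibility and increases the bound by at most one. It makes $\sigma_k(v)>0$ for every $k$ and every $v\ne0$.

The entries of $\mathbf h$ and the $\hat\ell_v$ with $v\neq0$ form a basis of the polynomials in $\mathbb R[\mathbf x]_w$ that vanish at the origin. Thus the Gram matrices in (14) have corank one. By complementarity, an optimal $L_k$ vanishes on the squares of all these polynomials, so it is evaluation at the origin.

Finally, the construction and the value of $M$ needed for (b) and (c) require only polyhedral computations and linear algebra over real algebraic numbers. The value needed for (a) can be found by search, since membership in $\mathcal S$ is decidable by real quantifier elimination. ∎

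**COROLLARY 12.** *For every stationary program, there is a rational chain* (1) *such that, for all $n\ge15$, we have $\rho_n=\phi_n$, the origin is the unique minimizer of $F_n$, and the relaxation with cliques of size five is exact.*

*Proof.* Normalize the program as in section 2. Subtract from its initial cost a rational $C_0$ so large that $\phi_n-\lambda n-C_0<0$ for all $n$. Apply Theorem 11. Then add $\lambda$ to $f_0$ and $3\lambda+C_0$ to $g_-$. ∎

## 6. Consequences for multigrid methods.

### 6.1. Prolongation by insertion of blocks.

Example 2 with $\kappa=0$, together with the equidistribution of irrational rotations, gives the following.

**COROLLARY 13.** *There is a rational chain* (1) *with $\min F_n=0$ and $\rho_n=\min\{0,\cos n\theta\}$ for all $n\ge15$, where $\cos\theta=3/5$. The exact levels have relative density $1/2$ in every infinite arithmetic progression.*

For $\kappa=2$, the oscillation disappears from the value and from the primal solution, but it remains in every optimal dual solution.

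**THEOREM 14.** *Apply Theorem* 11 *to Example* 2 *with $\kappa=2$. There is $\delta>0$ such that the following hold at order $w$ for every $n\ge15$.*

(a) *The relaxation is exact, and its unique primal solution has identical blocks of rank one.*

(b) *For every dual feasible point $(\gamma,X)$ and all $k,s\ge1$ with $k+s+2\le n-3$,*

$$
|\gamma|+\max_{0\le i\le2}\|X_{k+s+i}-X_{k+i}\|\ \ge\ \delta\,|\sin6s\theta|\ >\ 0 .
\tag{15}
$$

*Proof.* (a) This is Theorem 11(b) and (c), since $\phi_n\ge1$.

(b) Let $\epsilon$ be the left-hand side of (15). Below, $C$ denotes constants depending only on the chain. Put $q_l=\sigma_l-f_0$. By (5),

$$
Q_{k-1}(x_1,x_2,x_3)-Q_{k+2}(0)=q_k(x_1,x_2,x_3,0)+q_{k+1}(x_2,x_3,0,0)+q_{k+2}(x_3,0,0,0).
$$

The numbers $Q_l(0)$ are nonincreasing and run from $0$ to $\gamma$. Comparing the identities for $k$ and $k+s$ gives $\|Q_{k+s-1}-Q_{k-1}\|\le C\epsilon$.

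Replace the segment $Q_k,\dots,Q_{k+s-1}$ by $24$ consecutive copies of itself. This produces a sequence $Q_0',\dots,Q'_{n'-3}$, where $n'=n+23s$. Each polynomial $f_0+Q'_{l-1}-Q'_l$, with arguments as in (5), is a sum of squares except at the $23$ joins. At a join, it is within $C\epsilon$ of $\sigma_k$.

Take any measures from Lemma 8 with $L_l(f_0)=0$ for $l\le n'-3$. They are supported on the finite set $V$, so summation gives

$$
\Lambda_{l'}(Q'_{l'})\le\Lambda_l(Q'_l)+C\epsilon\qquad(0\le l\le l'\le n'-3).
\tag{16}
$$

Let $l_0\ge12$ be the least multiple of $12$ with $l_0\ge k$. Since $l_0+12s\le k+24s-1$, we have $Q'_{l_0+12s}=Q'_{l_0}$. Let $\alpha(z)\in\Delta$ be the barycentric coordinates of $z$ in the triangle $P$. Let $a(z)$ be the value of $\Lambda_{l_0}(Q'_{l_0})$ when $\alpha_{l_0/12}=\alpha(z)$. By Lemma 8(b), the function $a$ is affine.

We apply (16) to three sequences whose barycenters advance by $R^{12}$, so that their stage costs vanish.

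*Case* 1. Take $\alpha_0=\delta_{\mathbf e}$, which is allowed because $\mathbf e\in Z$, and $\alpha_j=\alpha(R^{12j}\mathbf e)$ for $j\ge1$. Comparing positions $0$ and $l_0$ gives $a(R^{l_0}\mathbf e)\le C\epsilon$.

*Case* 2. Write $n'-3=12m'+\tau'$ with $0\le\tau'\le11$, so that $12m'>l_0$. Use the barycenters $-3R^{12j-n'}\mathbf e$, represented by barycentric coordinates for $j<m'$. From the barycenter with $j=m'$, a further $\tau'+3$ rotations lead to $-3\mathbf e$, where $c_+=-1$. We may therefore choose $\alpha_{m'}$ with $\langle c_+^{\tau'},\alpha_{m'}\rangle\le-1$. Comparing positions $l_0$ and $n'-3$ gives

$$
a(-3R^{l_0-n'}\mathbf e)\ge1+\gamma-C\epsilon .
$$

*Case* 3. For $\|z\|\le3$, take $\alpha_j=\alpha(R^{12j-l_0}z)$. Comparing positions $l_0$ and $l_0+12s$ gives $a(R^{12s}z)\le a(z)+C\epsilon$.

The first two cases imply $4\|\nabla a\|\ge1-C\epsilon$. The third implies $6|\sin6s\theta|\,\|\nabla a\|\le C\epsilon$. Together these prove (15). ∎

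For $s=1$, Theorem 14 shows that every optimal solution has $\epsilon_1=0$ and $\epsilon_2\ge\delta|\sin6\theta|$, wherever these quantities of [3, Theorems 10 and 11] are defined. For small tolerances, the sufficient condition in [3, Corollary 14] thus fails for every choice of level $n\ge15$, optimal solution, and insertion point.

### 6.2. Exactness at all levels.

Piecewise linear maps can simulate computations [9]. We show that their orbits, suitably scaled, are value sequences. Subtraction is removed in a way similar to the use of offsets in [2], and the required negative terms are then supplied by dual programs.

**LEMMA 15.** *Let $\xi_{n+1}=A_1\xi_n+A_2\max\{0,A_3\xi_n\}$, where the maximum is coordinatewise and the matrices and $\xi_0$ are rational. For every rational vector $b$, one can compute a rational $\vartheta>0$ and a normalized stationary program with $\phi_n=\vartheta^n\langle b,\xi_n\rangle$.*

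*Proof.* Write $\xi=\eta'-\eta''$ and $\eta=(\eta',\eta'')\in\mathbb R^D$. Let $\mathcal M$ be the class of finite maxima of linear forms in $\eta$ with nonnegative rational coefficients. This class is closed under nonnegative rational combinations. Since $\max\{0,l-l'\}=\max\{l,l'\}-l'$, every coordinate of the update is a difference of two functions in $\mathcal M$. These functions define a positively homogeneous update of $\eta$ that induces the given update of $\xi$.

Multiply this update by a rational $\vartheta>0$ so small that the coefficients of each linear form sum to at most one. Call the resulting map $\Phi$. Choose a rational $\eta_0\in[0,1]^D$ representing a positive multiple of $\xi_0$, and put $\eta_n=\Phi^n(\eta_0)\in[0,1]^D$. Then $\vartheta^n\langle b,\xi_n\rangle$ is a fixed rational combination of the coordinates of $\eta_n$.

Value sequences of normalized programs are closed under nonnegative rational combinations, by taking products of polytopes. It therefore suffices to realize $[\eta_n]_i$ and $-[\eta_n]_i$.

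*Case* 1. On $P=[0,1]^D$, take

$$
c(z,z')=\|\max\{0,\Phi(z)-z'\}\|_\infty,\qquad c_-(z)=\|\max\{0,\eta_0-z\}\|_\infty,\qquad c_+(z)=[z]_i .
$$

The map $\Phi$ is monotone, and $\Phi(z+t\mathbf 1)\le\Phi(z)+t\mathbf 1$ for $t\ge0$. By induction, $\eta_j\le z_j+t_j\mathbf 1$, where $t_j$ is the cost incurred through step $j$. The total cost is thus at least $[\eta_n]_i$, with equality for $z_j=\eta_j$.

*Case* 2. Let $P=\{z\ge0:\|z\|_1\le1\}$, and let $\mathbf e_l$ be the unit vectors. Let $\Gamma\subset P\times P$ be the convex hull of $(0,0)$ and the pairs $(\mathbf e_l,a)$, where $a$ ranges over the coefficient vectors of the linear forms defining $\Phi_l$. On $\Gamma$ we have $\langle z',\eta\rangle\le\langle z,\Phi(\eta)\rangle$. For every $z\in P$ and every $\eta$, choosing maximizing forms gives a pair $(z,z')\in\Gamma$ with equality.

Let $c$ be the $\ell_1$-distance to $\Gamma$, let $c_-(z)=\|z-\mathbf e_i\|_1$, and let $c_+(z)=-\langle z,\eta_0\rangle$. Then

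$$
\langle z_j,\eta_{n-j}\rangle\le\langle z_{j-1},\eta_{n-j+1}\rangle+c(z_{j-1},z_j).
$$

Summation shows that the total cost is at least $-[\eta_n]_i$. Starting from $\mathbf e_i$ and choosing equality at every step attains this value.

Both programs are normalized, with $\bar z=0$. ∎

**THEOREM 16.** *Consider rational chains* (1) *that satisfy Theorem* 11(a) *for every $n\ge15$. The degree is part of the input.*

(a) *No algorithm decides whether the relaxation with cliques of size four is exact for all $n\ge15$.*

(b) *No computable function of the chain bounds the first inexact level $n\ge15$, when such a level exists.*

*Proof.* (a) It is undecidable whether a two-counter machine started with zero counters halts [12]. Make the halting instruction absorbing. Encode a configuration by the indicators $s_i\in\{0,1\}$ of the instructions and by the two counters.

If instruction $i$ tests a counter with value $\nu$, then

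$$
b_i=\min\{s_i,\nu\}=s_i-\max\{0,s_i-\nu\}
$$

indicates that its decrement branch is taken, and $s_i-b_i$ indicates that its zero branch is taken. The next configuration is a linear function of the current one and the $b_i$. The machine is thus a recursion of the form in Lemma 15.

Apply that lemma to the linear function $\sum_is_i-2s_{\mathrm{halt}}$. We obtain $\phi_n=-\vartheta^n$ if the machine halts within $n$ steps, and $\phi_n=\vartheta^n$ otherwise. The chain computed by Theorem 11 has an exact relaxation for all $n\ge15$ if and only if the machine never halts.

(b) Exactness at one given level is decidable by real quantifier elimination. A computable bound would therefore contradict (a). ∎

## 7. Conclusion.

For unconstrained chains with cliques of size four, regularity of the polynomial problem across levels does not imply regularity of its sparse relaxation. The relaxation can reproduce the value sequence of any stationary program in the sense of Definition 1 while the minimizer stays at the origin. Exactness, uniqueness of the primal solution, and strict complementarity at every level $n\ge15$ still do not make the dual blocks repeat. A general guarantee for the conditions of [3] must therefore use further information about the relaxation.

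In Theorem 16 the gap at an inexact level is exponentially small in $n$, so that result concerns exact certification. The effects in Corollary 13 and Theorem 14 do not decay with $n$. We have not determined whether Theorem 11 holds for cliques of size two or three, or for quartic chains with larger cliques.

## REFERENCES

[1] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*, Wiley, 1992.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, *On the complexity of value iteration*, in Proceedings of ICALP 2019, LIPIcs 132, 2019.

[3] J. S. Campos and P. Parpas, *A multigrid approach to SDP relaxations of sparse polynomial optimization problems*, SIAM J. Optim., 28 (2018), pp. 1–29.

[4] K. A. Chandler, *Regularity of the powers of an ideal*, Comm. Algebra, 25 (1997), pp. 3773–3776.

[5] G. De las Cuevas, A. Klingler, and T. Netzer, *Polynomial decompositions with invariance and positivity inspired by tensors*, Linear Algebra Appl., 2024.

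[6] A. V. Geramita, A. Gimigliano, and Y. Pitteloud, *Graded Betti numbers of some embedded rational n-folds*, Math. Ann., 301 (1995), pp. 363–380.

[7] D. Grimm, T. Netzer, and M. Schweighofer, *A note on the representation of positive polynomials with structured sparsity*, Arch. Math., 89 (2007), pp. 399–403.

[8] A. Itai, *Two-commodity flow*, J. ACM, 25 (1978), pp. 596–611.

[9] P. Koiran, M. Cosnard, and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[10] J. B. Lasserre, *Convergent SDP-relaxations in polynomial optimization with sparsity*, SIAM J. Optim., 17 (2006), pp. 822–843.

[11] L. W. McKenzie, *Optimal economic growth, turnpike theorems and comparative dynamics*, in Handbook of Mathematical Economics, Vol. III, North-Holland, 1986, pp. 1281–1355.

[12] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

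[13] J. Nie and J. Demmel, *Sparse SOS relaxations for minimizing functions that are summations of small polynomials*, SIAM J. Optim., 19 (2008), pp. 1534–1558.

[14] J. Nie, Z. Qu, X. Tang, and L. Zhang, *A characterization for tightness of the sparse Moment-SOS hierarchy*, preprint, 2024.

[15] D. Průša and T. Werner, *Universality of the local marginal polytope*, IEEE Trans. Pattern Anal. Mach. Intell., 37 (2015), pp. 898–904.

[16] H. Sun, *Global extendability of local atoms in sparse moment relaxations*, preprint, arXiv:2610.17371, 2026.

[17] H. Waki, S. Kim, M. Kojima, and M. Muramatsu, *Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity*, SIAM J. Optim., 17 (2006), pp. 218–242.
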